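# A short proof of the second-order sensitivity theorem for relaxed optimal control problems with final-state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the value $V(\theta)$ of a relaxed optimal control problem with final-state constraints and $C^2$ data, depending on a parameter $\theta\ge0$. The controls lie in a fixed ball, and the trajectories in a sufficiently small uniform neighborhood of the trajectory of a bounded strong solution. Bonnans, Pfeiffer and Serea obtained the second-order expansion of $V$ at $0$ and described the narrow limit points of the rescaled solutions. They assume a qualification condition, equality of the values of two linearized problems, and a strong second-order sufficient condition. We give a short proof of their theorem under these assumptions. The decomposition of controls into small and large variations is replaced by a Fatou inequality. Metric regularity and second-order duality are replaced by one fixed-point argument on a simplex.

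## 1 Formulation of the problem

### 1.1 Setting

Let $f,y^0,\phi,\Phi$ be of class $C^2$ and let $K=\{0_{n_E}\}\times\mathbb R_+^{n_I}\subset\mathbb R^N$. Given $\theta\ge0$, the problem is to minimize $\phi(y_T,\theta)$ over $u\in L^\infty([0,T],\mathbb R^m)$, subject to
$$\dot y_t=f(u_t,y_t,\theta),\qquad y_0=y^0(\theta),\qquad \Phi(y_T,\theta)\in K .$$

Let $\bar u$, with trajectory $\bar y$, be a **bounded strong solution** for $\theta=0$. This means that, for each $R>\|\bar u\|_\infty$, it is optimal among the feasible controls with values in the closed ball $B_R$ whose trajectories are uniformly close enough to $\bar y$. We fix one such $R$ and use the following notation:

- ▷ $V_0=\phi(\bar y_T,0)$ and $\bar\Phi=\Phi(\bar y_T,0)$.
- ▷ $T_K$ and $N_K$ are the tangent and normal cones to $K$ at $\bar\Phi$. We have $K-\bar\Phi\subset T_K$, and these two sets coincide near $0$.
- ▷ $[t]$ stands for evaluation at $(\bar u_t,\bar y_t,0)$. Multipliers and costates are row vectors.

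### 1.2 Relaxation

A **Young measure** is a measurable family $\mu=(\mu_t)_{t\in[0,T]}$ of probabilities on $\mathbb R^m$. We abbreviate $\int_0^T\!\int\psi(t,u)\,\mathrm d\mu_t(u)\,\mathrm dt$ to $\int\psi\,\mathrm d\mu$.

- ▷ $\mathcal M_R$ is the convex set of Young measures carried by $B_R$. It contains $\bar\mu=(\delta_{\bar u_t})_t$, and we set $d(\mu)=d_2(\mu,\bar\mu)=(\int|u-\bar u_t|^2\,\mathrm d\mu)^{1/2}$.
- ▷ $\mathcal M_2$ is the set of Young measures $\nu$ with $\|\nu\|_2^2=\int|v|^2\,\mathrm d\nu<\infty$. The mean $\langle\nu\rangle_t=\int v\,\mathrm d\nu_t(v)$ then belongs to $L^2$.
- ▷ $(\mu\ominus\bar u)/\sigma$ is the image of $\mu$ under $u\mapsto(u-\bar u_t)/\sigma$. Its norm is $d(\mu)/\sigma$.

A sequence $\nu^k$ converges **narrowly** to $\nu$ if $\int\psi\,\mathrm d\nu^k\to\int\psi\,\mathrm d\nu$ for every bounded $\psi(t,v)$ that is measurable in $t$ and continuous in $v$. We write $\nu^k\rightharpoonup\nu$ if, in addition, $\|\nu^k\|_2$ is bounded. By Prokhorov's theorem for Young measures [10], every sequence with $\|\nu^k\|_2$ bounded has a subsequence converging narrowly to a Young measure. Moreover,
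$$\nu^k\rightharpoonup\nu\quad\Longrightarrow\quad\nu\in\mathcal M_2\ \text{ and }\ \langle\nu^k\rangle\to\langle\nu\rangle\text{ weakly in }L^2. \tag{1}$$
To check this, let $\chi_j(v)=\min\{1,(j+1-|v|)_+\}$. Test with $\chi_j(v)|v|^2$ and with $\chi_j(v)\,a_t\cdot v$ for $a\in L^\infty$, and note that $\int(1-\chi_j)|v|\,\mathrm d\nu^k\le\|\nu^k\|_2^2/j$.

For $\mu\in\mathcal M_R$, let $y[\mu,\theta]$ solve $\dot y_t=\int f(u,y_t,\theta)\,\mathrm d\mu_t(u)$ with $y_0=y^0(\theta)$. Given $\eta>0$, the relaxed problem is
$$V(\theta)=\inf_{\mu\in\mathcal M_R}\phi(y_T[\mu,\theta],\theta)\quad\text{s.t.}\quad\Phi(y_T[\mu,\theta],\theta)\in K,\quad\|y[\mu,\theta]-\bar y\|_\infty\le\eta. \tag{$\mathcal P_\theta$}$$

We only consider $\theta\in[0,1]$, controls in $B_R$, and states within distance $\max(\eta,1)$ of $\bar y$. After multiplication by cutoff functions, we may thus assume that the data have compact support. All trajectories then exist on $[0,T]$, and all derivatives up to order two are bounded and uniformly continuous. The letter $C$ denotes constants independent of $\mu$ and $\theta$.

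### 1.3 Linearized problems

The **Pontryagin linearization** $\xi[\mu]$, the **standard linearization** $z[\nu]$, and the derivative $\xi^\theta$ with respect to the parameter are given by
$$\begin{aligned}
\dot\xi_t&=f_y[t]\xi_t+\textstyle\int\big(f(u,\bar y_t,0)-f[t]\big)\,\mathrm d\mu_t(u), & \xi_0&=0,\\
\dot z_t&=f_y[t]z_t+f_u[t]\langle\nu\rangle_t, & z_0&=0,\\
\dot\xi^\theta_t&=f_y[t]\xi^\theta_t+f_\theta[t], & \xi^\theta_0&=y^0_\theta(0).
\end{aligned}$$
For $\tau\in\{0,1\}$, put $\zeta^\tau[\nu]=(z[\nu]+\tau\xi^\theta,\tau)$. Let $\mathcal C$ be the closed cone generated by $\{\xi_T[\mu]:\mu\in\mathcal M_R\}$. The two linearized problems are
$$\inf_{\xi\in\mathcal C}\ \phi'(\bar y_T,0)(\xi+\xi^\theta_T,1)\quad\text{s.t.}\quad\Phi'(\bar y_T,0)(\xi+\xi_T^\theta,1)\in T_K, \tag{LP}$$
$$\inf_{\nu\in\mathcal M_2}\ \phi'(\bar y_T,0)\zeta^1_T[\nu]\quad\text{s.t.}\quad\Phi'(\bar y_T,0)\zeta^1_T[\nu]\in T_K. \tag{SLP}$$
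We write $\mathrm{Val}(\cdot)$ for the value of a problem and $S(\cdot)$ for its solution set, and we put $V_1=\mathrm{Val}(LP)$. As in [3], the second-order results require
$$\mathrm{Val}(SLP)=\mathrm{Val}(LP). \tag{E}$$

### 1.4 Qualification and multipliers

The **qualification condition** is
$$0\in\operatorname{int}\big(\bar\Phi+\Phi_y(\bar y_T,0)\,\mathcal C-K\big). \tag{Q}$$
Let $H[p]=pf$ and $\Phi[\lambda]=\phi+\lambda\Phi$. The costate $p^\lambda$ solves $\dot p_t=-p_tf_y[t]$ with $p_T=\Phi_y[\lambda](\bar y_T,0)$. The set $\Lambda^P$ of **Pontryagin multipliers** consists of the $\lambda\in N_K$ such that $\bar u_t$ minimizes $H[p^\lambda_t](\cdot,\bar y_t,0)$ on $B_R$ for almost all $t$. Since $\bar u_t$ is interior to $B_R$, every $\lambda\in\Lambda^P$ satisfies
$$H_u[p^\lambda_t][t]=0\quad\text{and}\quad H_{uu}[p_t^\lambda][t]\succeq0\quad\text{for a.a. }t. \tag{2}$$
The dual of $(LP)$ is
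$$\max_{\lambda\in\Lambda^P}L_\theta(\lambda),\qquad L_\theta(\lambda)=p^\lambda_0y^0_\theta(0)+\int_0^TH_\theta[p^\lambda_t][t]\,\mathrm dt+\Phi_\theta[\lambda](\bar y_T,0). \tag{LD}$$
Finally, we define
$$\Omega^\tau[\lambda](\nu)=\tau^2p_0^\lambda y^0_{\theta\theta}(0)+\Phi''[\lambda](\bar y_T,0)\big(\zeta_T^\tau[\nu]\big)^2+\int H''[p^\lambda_t][t]\big(v,\zeta^\tau_t[\nu]\big)^2\,\mathrm d\nu$$
and
$$V_2=\inf_{\nu\in S(SLP)}\ \max_{\lambda\in S(LD)}\Omega^1[\lambda](\nu). \tag{3}$$
The forms $\Omega^1$ and $\Omega^0$ are called $\Omega^\theta$ and $\Omega$ in [3].

## 2 Methodology

### 2.1 Earlier work and outline

The goal is the expansion $V(\theta)=V(0)+\theta V_1+\frac12\theta^2V_2+o(\theta^2)$, for small $\eta$, under (Q), (E) and the sufficient condition of Section 4. It is due to Bonnans, Pfeiffer and Serea [3, 4], who follow the scheme of matching upper and lower estimates from [5]. Their upper estimate uses a metric regularity theorem for Young measures and the dual of a second-order linearized problem. Their lower estimate splits a control into a uniformly small variation and a large variation on a small set, and shows that the second part can be discarded. This decomposition principle comes from [2], and it also underlies the later sufficient conditions of [1].

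We keep the scheme of [5] and the form of the trial controls of [3], but we expand a general trajectory *with respect to the state only* (Lemma 1). The increment of the Hamiltonian in the control is left intact, which has three consequences.

- ▷ The increment is affine in $\mu$. The upper estimate thus reduces to a fixed point on a finite-dimensional simplex.
- ▷ The increment is nonnegative. Its lower limit thus follows from a Fatou inequality, and no control has to be decomposed.
- ▷ Its quadratic growth bounds the variation of the control by that of the state. We can thus normalize by the state, whose uniform convergence rules out a trivial limit.

These devices have precedents. Normalized variations and lower limits of the Weierstrass excess function belong to the indirect sufficiency method of McShane [9] and Hestenes [7]. Measuring variations through the state is familiar from bang-bang problems [6]. Brouwer's theorem on a simplex of variations is used in classical proofs of Pontryagin's principle [8].

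Apart from elementary analysis and finite-dimensional convexity, we rely only on the theorems of Prokhorov and Brouwer and on Pontryagin's principle. The last serves only to show that $\Lambda^P\ne\emptyset$.

### 2.2 Vector notation

We regard $\theta$ as a constant state and treat the cost and the constraints together. Set
$$x=(y,\theta),\qquad \bar x=(\bar y,0),\qquad F=(f,0),\qquad x^0(\theta)=(y^0(\theta),\theta),$$
$$G=(\phi-V_0,\ \Phi-\bar\Phi),\qquad\mathcal K=\mathbb R_-\times T_K,\qquad e=(1,0,\dots,0)\in\mathbb R^{1+N},\qquad\hat\lambda=(1,\lambda).$$
Let the matrix $P_t$ solve $\dot P_t=-P_tF_x[t]$ with $P_T=G'(\bar x_T)$, and put
$$g=P_0x^0_\theta(0),\qquad A(\mu)=\int P_t\big(F(u,\bar x_t)-F[t]\big)\,\mathrm d\mu .$$
Differentiating $P_t(\xi_t[\mu],0)$ and $P_t\zeta^\tau_t[\nu]$ in time gives
$$P_T(\xi_T[\mu],0)=A(\mu),\qquad P_T\zeta_T^\tau[\nu]=\tau g+\int P_tF_u[t]v\,\mathrm d\nu . \tag{4}$$
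In particular $g=P_T(\xi^\theta_T,1)$. Since $\hat\lambda P_t=\big(p_t^\lambda,\ \Phi_\theta[\lambda](\bar y_T,0)+\int_t^TH_\theta[p^\lambda_s][s]\,\mathrm ds\big)$, we also have
$$\hat\lambda g=L_\theta(\lambda),\qquad\hat\lambda A(\mu)=\int\big(H[p^\lambda_t](u,\bar y_t,0)-H[p^\lambda_t][t]\big)\,\mathrm d\mu . \tag{5}$$
Likewise $\Omega^\tau[\lambda](\nu)=\hat\lambda\big(W(\nu)+\Gamma^\tau(\nu)\big)$, where, with $\zeta=\zeta^\tau[\nu]$,
$$\begin{aligned}
W(\nu)&=\int P_tF_{uu}[t]v^2\,\mathrm d\nu,\\
\Gamma^\tau(\nu)&=\tau^2P_0x^0_{\theta\theta}(0)+G''(\bar x_T)\zeta_T^2+\int_0^TP_t\big(2F_{ux}[t](\langle\nu\rangle_t,\zeta_t)+F_{xx}[t]\zeta_t^2\big)\,\mathrm dt .
\end{aligned}$$

### 2.3 Expansion with respect to the state

To a pair $(\mu,\theta)\in\mathcal M_R\times[0,1]$ we associate $x=(y[\mu,\theta],\theta)$, the variation $h=x-\bar x$, and the remainder $\rho$ defined by
$$G(x_T)=\theta g+A(\mu)+\rho(\mu,\theta). \tag{6}$$
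For a sequence of pairs $(\mu^k,\theta_k)$ we write $x^k$ and $h^k$.

**Lemma 1.** (i) *For every pair $(\mu,\theta)$,*
$$\theta\le\|h\|_\infty\le C(\theta+d(\mu))\qquad\text{and}\qquad|\rho(\mu,\theta)|\le C\|h\|_\infty\big(\|h\|_\infty+d(\mu)\big).$$

(ii) *Suppose that $0<\sigma_k\to0$, that $\theta_k/\sigma_k\to\tau\in\{0,1\}$, and that $\nu^k=(\mu^k\ominus\bar u)/\sigma_k\rightharpoonup\nu$. Then*
$$h^k/\sigma_k\to\zeta^\tau[\nu]\ \text{ uniformly},\qquad\rho(\mu^k,\theta_k)/\sigma_k^2\to\tfrac12\Gamma^\tau(\nu).$$

*Proof.* (i) The last component of $h$ is $\theta$, and the upper bound on $h$ follows from Gronwall's lemma. Next,
$$P_Th_T=P_0h_0+\int P_t\big(F(u,x_t)-F[t]-F_x[t]h_t\big)\,\mathrm d\mu .$$
Expanding $G$, $x^0$ and $F(u,\cdot)$ to second order, we obtain
$$\begin{aligned}\rho(\mu,\theta)={}&\tfrac12\theta^2P_0x^0_{\theta\theta}(0)+\tfrac12G''(\bar x_T)h_T^2\\&+\int P_t\Big(\big(F_x(u,\bar x_t)-F_x[t]\big)h_t+\tfrac12F_{xx}(u,\bar x_t)h_t^2\Big)\mathrm d\mu+o(\|h\|_\infty^2).\end{aligned} \tag{7}$$
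The last term is uniform in $(\mu,\theta)$ and is always bounded by $C\|h\|_\infty^2$. Since $F_x$ is Lipschitz, the bound on $\rho$ follows.

(ii) By (i), $\zeta^k=h^k/\sigma_k$ is uniformly bounded. The state equation gives $\zeta^k_0\to\tau x^0_\theta(0)$ and
$$\Big|\dot\zeta^k_t-F_x[t]\zeta^k_t-F_u[t]\langle\nu^k\rangle_t\Big|\le C\sigma_k\Big(|\zeta^k_t|^2+\int|v|^2\,\mathrm d\nu^k_t\Big).$$
The right-hand side tends to $0$ in $L^1$. The solution operator of this linear equation, with values in the continuous functions, is bounded on $L^1$ and compact on $L^2$. Hence (1) yields $\zeta^k\to\zeta^\tau[\nu]$ uniformly.

As $F''$ is bounded and uniformly continuous, for each $\varepsilon>0$ there is $C_\varepsilon$ such that $|F''(u,\bar x_t)-F''[t]|\le\varepsilon+C_\varepsilon|u-\bar u_t|$. Divide (7) by $\sigma_k^2$ and substitute $u=\bar u_t+\sigma_kv$. The integrand then differs from
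$$P_t\big(F_{ux}[t](v,\zeta^k_t)+\tfrac12F_{xx}[t](\zeta_t^k)^2\big)$$
by at most $C(\varepsilon+C_\varepsilon\sigma_k|v|)(1+|v|)$. The integral of this error against $\nu^k$ is $O(\varepsilon)+o(1)$, with $\varepsilon$ arbitrary. The displayed expression is affine in $v$, so its integral passes to the limit by (1) and the uniform convergence of $\zeta^k$. ∎

## 3 Upper estimates

We use the separation theorem in the following form.

**(Sep)** Let $D\subset\mathbb R^{1+N}$ be a convex cone containing $0$. If $\ell w>0$ for every nonzero linear form $\ell$ that is nonnegative on $D$, then $w\in\operatorname{int}D$.

Since $A$ is affine and $A(\bar\mu)=0$, the set $\mathcal D=\mathbb R_+A(\mathcal M_R)-\mathcal K$ is such a cone.

### 3.1 First-order term

**Lemma 2.** *Assume* (Q). *The nonzero linear forms that are nonnegative on $\mathcal D$ are the positive multiples of the $\hat\lambda$ with $\lambda\in\Lambda^P$. The set $\Lambda^P$ is nonempty and compact, and $V_1=\max_{\Lambda^P}L_\theta$.*

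*Proof.* A form $\ell=(\lambda_0,\lambda)$ is nonnegative on $\mathcal D$ if and only if
$$\lambda_0\ge0,\qquad\lambda\in N_K,\qquad\bar u_t\text{ minimizes }\ell P_tF(\cdot,\bar x_t)\text{ on }B_R\text{ for a.a. }t. \tag{8}$$
Indeed, the last condition is equivalent to $\ell A\ge0$ on $\mathcal M_R$. To see its necessity, replace $\bar u$ on an arbitrary measurable set by a constant from a countable dense subset of $B_R$. Pontryagin's principle for strong local minimizers [11, Chapter 6] states that some $\ell\ne0$ satisfies (8).

By (Q), there is $\varepsilon>0$ such that each of the $2N$ vectors $(0,\dots,\pm\varepsilon,\dots,0)$ has the form $\bar\Phi+\Phi_y(\bar y_T,0)\xi-k$, with $\xi\in\mathcal C$ and $k\in K$. If $\ell$ satisfies (8), then $\lambda(\bar\Phi-k)\ge0$, and $\ell P_T(\xi,0)\ge0$ by (4). Hence $\pm\varepsilon\lambda_i\ge-\lambda_0\phi_y(\bar y_T,0)\xi$, and so $|\lambda|\le C\lambda_0$. Thus $\ell\neq0$ forces $\lambda_0>0$. This proves the first claim and shows that the closed set $\Lambda^P$ is nonempty and bounded.

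A point $\xi\in\mathcal C$ is feasible for $(LP)$ with cost at most $s$ if and only if $g+P_T(\xi,0)-se\in\mathcal K$. Applying $\hat\lambda$ then gives $L_\theta(\lambda)\le s$ for all $\lambda\in\Lambda^P$. Conversely, if $s>\max_{\Lambda^P}L_\theta$, then $se-g\in\mathcal D$ by (Sep), and (4) provides such a $\xi$. ∎

### 3.2 Second-order upper estimate

For $\tau\in\{0,1\}$, let
$$S^\tau=\big\{\nu\in\mathcal M_2:\ P_T\zeta^\tau_T[\nu]-\tau V_1e\in\mathcal K\big\}.$$
The set $S^0$ is the **critical cone**. Under (E), we have $S^1=S(SLP)$. This set is nonempty: since $z_T[\nu]$ ranges over a linear subspace, $(SLP)$ is a finite-dimensional linear program, and its value is finite by Lemma 2. Thus $V_2<+\infty$.

**Theorem 3.** *Assume* (Q) *and* (E). *For every $\eta>0$,*
$$\limsup_{\theta\downarrow0}\ \frac{V(\theta)-V_0-\theta V_1}{\theta^2/2}\le V_2 .$$

Here $V_0=V(0)$ whenever $\bar\mu$ solves $(\mathcal P_0)$. In Theorem 4 this equality is part of the conclusion.

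*Proof.* Fix $\nu\in S^1$ and $\gamma>\max_{\lambda\in S(LD)}\Omega^1[\lambda](\nu)$. It suffices to find, for every small $\theta>0$, a feasible control of cost at most $V_0+\theta V_1+\frac12\gamma\theta^2$. Put
$$a=P_T\zeta_T^1[\nu]-V_1e\in\mathcal K,\qquad b=\tfrac12\big(W(\nu)+\Gamma^1(\nu)-\gamma e\big).$$

*Step 1: a simplex.* By Lemma 2, a nonzero form that is nonnegative on $\mathcal D+\mathbb R_+a$ is a positive multiple of some $\hat\lambda$ with $\lambda\in\Lambda^P$ and $\hat\lambda a\ge0$. By (2), (4) and (5), $\hat\lambda a=L_\theta(\lambda)-V_1$. Hence $\lambda\in S(LD)$, and so $\hat\lambda b<0$.

By (Sep), the origin is interior to $b+\mathcal D+\mathbb R_+a$. We can therefore choose a simplex $\Sigma\subset\mathbb R^{1+N}$ with $0\in\operatorname{int}\Sigma$ and with vertices
$$w_i=b+c_iA(\mu^i)-\kappa_i+s_ia,\qquad c_i,s_i\ge0,\quad\mu^i\in\mathcal M_R,\quad\kappa_i\in\mathcal K .$$
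Let $\beta_i=\beta_i(w)$ be the barycentric coordinates of $w\in\Sigma$.

*Step 2: trial controls.* Let $r=R-\|\bar u\|_\infty$, and let $\tilde\mu^\theta\in\mathcal M_R$ be the image of $\nu$ under $v\mapsto u^\theta_t(v)=\bar u_t+\theta v\,\mathbf 1_{\{\theta|v|\le r\}}$. The function
$$\theta^{-2}\big(F(u_t^\theta(v),\bar x_t)-F[t]-\theta F_u[t]v\big)$$
converges pointwise to $\frac12F_{uu}[t]v^2$. It is bounded by $C|v|^2$, by Taylor's formula if $\theta|v|\le r$, and because $1/\theta<|v|/r$ otherwise. Dominated convergence gives
$$A(\tilde\mu^\theta)=\theta\int P_tF_u[t]v\,\mathrm d\nu+\tfrac12\theta^2W(\nu)+o(\theta^2). \tag{9}$$

For small $\theta$ and $w\in\Sigma$, consider the convex combination of measures
$$\mu^{\theta,w}=\Big(1-\theta^2\sum_i\beta_ic_i\Big)\tilde\mu^\theta+\theta^2\sum_i\beta_ic_i\,\mu^i\ \in\mathcal M_R .$$
The squared norm of $(\mu^{\theta,w}\ominus\bar u)/\theta$ is at most $\|\nu\|_2^2+4R^2T\max_ic_i$. This rescaled measure also tends to $\nu$ in total variation, uniformly in $w$. Lemma 1(ii) thus applies along any sequence $(\theta_k,w^k)$ with $\theta_k\downarrow0$. Consequently $\rho(\mu^{\theta,w},\theta)=\frac12\theta^2\Gamma^1(\nu)+o(\theta^2)$, uniformly in $w$.

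We insert this and (9) into (6), using (4) and the fact that $A$ is affine. The trajectory $x$ of $(\mu^{\theta,w},\theta)$ satisfies
$$\begin{aligned}
G(x_T)-\big(\theta V_1+\tfrac12\gamma\theta^2\big)e&=\theta a+\theta^2\Big(b+\sum_i\beta_ic_iA(\mu^i)+r_\theta(w)\Big)\\
&=\Big(\theta-\theta^2\sum_i\beta_is_i\Big)a+\theta^2\sum_i\beta_i\kappa_i+\theta^2\big(w+r_\theta(w)\big),
\end{aligned} \tag{10}$$
where the error $r_\theta$, defined by the first equality, tends to $0$ uniformly on $\Sigma$. It is continuous in $w$, because the state equation depends affinely on $w$.

*Step 3: a fixed point.* For small $\theta$, the map $-r_\theta$ sends $\Sigma$ into itself. Brouwer's theorem gives $w\in\Sigma$ with $w+r_\theta(w)=0$. For this $w$, and $\theta\max_is_i\le1$, the vector (10) belongs to $\mathcal K$. Its first component gives the required bound on the cost, and the others give $\Phi(x_T)-\bar\Phi\in T_K$. By Lemma 1(i), $\|h\|_\infty=O(\theta)$. For small $\theta$ we conclude that $\Phi(x_T)\in K$ and $\|y-\bar y\|_\infty\le\eta$. ∎

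## 4 Lower estimate

The **strong second-order sufficient condition** asks for some $\alpha>0$ such that
$$\max_{\lambda\in S(LD)}\int\big(H[p^\lambda_t](u,\bar y_t,0)-H[p^\lambda_t][t]\big)\,\mathrm d\mu\ge\alpha\,d(\mu)^2\quad\text{for all }\mu\in\mathcal M_R, \tag{S1}$$
$$\max_{\lambda\in S(LD)}\Omega^0[\lambda](\nu)\ge\alpha\|\nu\|_2^2\quad\text{for all }\nu\in S^0. \tag{S2}$$
In [3] the first inequality is printed without the square. That version implies (S1), because $d$ is bounded on $\mathcal M_R$.

**Theorem 4** (Bonnans, Pfeiffer and Serea). *Assume* (Q), (E), (S1) *and* (S2). *Then the infimum in* (3) *is finite and attained, and there is $\eta_0>0$ such that the following holds for all $\eta\in(0,\eta_0]$.*

(a) *We have $V(0)=V_0$ and*
$$V(\theta)=V(0)+\theta\,\mathrm{Val}(LP)+\frac{\theta^2}2\ \min_{\nu\in S(SLP)}\ \max_{\lambda\in S(LD)}\Omega^1[\lambda](\nu)+o(\theta^2).$$

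(b) *Let $\theta_k\downarrow0$, and let $\mu^k$ be a solution of $(\mathcal P_{\theta_k})$, or merely a feasible control of cost $V(\theta_k)+o(\theta_k^2)$. Then $d(\mu^k)=O(\theta_k)$, and $(\mu^k\ominus\bar u)/\theta_k$ has a narrowly convergent subsequence. The limit of every such subsequence belongs to $S(SLP)$ and attains the minimum in* (a).

Some restriction on $\eta$ is necessary; see Remark 6.

We work from now on under the assumptions of the theorem. Fix $M>\max(0,V_2/2)$ and set
$$\Delta(\mu,\theta)=\phi(x_T)-V_0-\theta V_1 .$$
We call a pair $(\mu,\theta)$ **competitive** if $\Phi(x_T)\in K$ and $\Delta(\mu,\theta)\le M\theta^2$. This notion does not involve $\eta$.

For a competitive pair and $\lambda\in S(LD)$, we have $\lambda(\Phi(x_T)-\bar\Phi)\le0$ and $\hat\lambda g=V_1$. Applying $\hat\lambda$ to (6) therefore gives
$$\hat\lambda A(\mu)+\hat\lambda\rho(\mu,\theta)\le\Delta(\mu,\theta). \tag{11}$$
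Since $S(LD)$ is bounded, (5), (S1) and Lemma 1(i) yield $\alpha\,d(\mu)^2\le C\|h\|_\infty(\|h\|_\infty+d(\mu))$. Hence
$$d(\mu)\le C\|h\|_\infty\quad\text{for every competitive pair.} \tag{12}$$

**Lemma 5.** *Let $(\mu^k,\theta_k)$ be competitive pairs, and let $\sigma_k$, $\tau$, $\nu^k$ and $\nu$ be as in Lemma 1*(ii). *Then $\nu\in S^\tau$ and*
$$\max_{\lambda\in S(LD)}\Omega^\tau[\lambda](\nu)\le\liminf_{k\to\infty}\frac{2\Delta(\mu^k,\theta_k)}{\sigma_k^2}.$$

*Proof.* We have $G(x^k_T)-(\theta_kV_1+M\theta_k^2)e\in\mathcal K$. Dividing by $\sigma_k$ and using $h^k/\sigma_k\to\zeta^\tau[\nu]$, we get $\nu\in S^\tau$.

Fix $\lambda\in S(LD)$ and set
$$E_k(t,v)=\sigma_k^{-2}\big(H[p^\lambda_t](\bar u_t+\sigma_kv,\bar y_t,0)-H[p^\lambda_t][t]\big).$$
Since $\lambda\in\Lambda^P$, this function is nonnegative almost everywhere for $\nu^k$. By (2), it converges to $\frac12H_{uu}[p^\lambda_t][t]v^2\ge0$, uniformly for almost all $t$ and bounded $v$. With the cutoffs $\chi_j$ of Section 1.2, we obtain
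$$\frac{\hat\lambda A(\mu^k)}{\sigma_k^2}=\int E_k\,\mathrm d\nu^k\ \ge\ \int\chi_jE_k\,\mathrm d\nu^k\ \xrightarrow[k\to\infty]{}\ \frac12\int\chi_j(v)\,H_{uu}[p^\lambda_t][t]v^2\,\mathrm d\nu .$$
Letting $j\to\infty$ gives $\liminf_k\hat\lambda A(\mu^k)/\sigma_k^2\ge\frac12\hat\lambda W(\nu)$. By Lemma 1(ii), $\hat\lambda\rho(\mu^k,\theta_k)/\sigma_k^2\to\frac12\hat\lambda\Gamma^\tau(\nu)$. Adding these two relations and using (11) proves the claim. ∎

*Proof of Theorem 4.* We apply Lemma 5 at two scales.

*Step 1: the scale of the state.* We claim that there is $\eta_0\in(0,\frac12]$ such that every competitive pair satisfies
$$\|h\|_\infty\le2\eta_0\quad\Longrightarrow\quad\|h\|_\infty\le\theta/\eta_0 . \tag{13}$$
Otherwise there are competitive pairs with $k\theta_k<\|h^k\|_\infty\le2/k$ for all $k\ge2$. Take $\sigma_k=\|h^k\|_\infty$, so that $\tau=0$. By (12) and Prokhorov's theorem, $(\mu^k\ominus\bar u)/\sigma_k\rightharpoonup\nu$ along a subsequence.

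Since $\Delta(\mu^k,\theta_k)/\sigma_k^2\le M/k^2$, Lemma 5 gives $\nu\in S^0$ and $\max_{S(LD)}\Omega^0[\lambda](\nu)\le0$. By (S2), $\|\nu\|_2=0$, and so $\zeta^0[\nu]=0$. But $\zeta^0[\nu]$ is the uniform limit of the functions $h^k/\sigma_k$, which have norm $1$. This contradiction proves (13).

Now let $\eta\le\eta_0$. A control that is feasible for $(\mathcal P_\theta)$ with $\theta\le\eta_0$ has $\|h\|_\infty\le2\eta_0$. For $\theta=0$, (13) shows that every feasible control of cost at most $V_0$ has trajectory $\bar y$. Hence $V(0)=V_0$.

*Step 2: the scale of the parameter.* Let $\theta_k$ and $\mu^k$ be as in (b), and put $\gamma_k=2\Delta(\mu^k,\theta_k)/\theta_k^2$. Theorem 3 gives $\limsup\gamma_k\le V_2<2M$, so the pairs are competitive for large $k$. By (13) and (12), $d(\mu^k)=O(\theta_k)$. The sequence $(\mu^k\ominus\bar u)/\theta_k$ therefore has a narrowly convergent subsequence.

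Along any such subsequence, with limit $\nu$, Lemma 5 with $\sigma_k=\theta_k$ gives $\nu\in S^1=S(SLP)$ and
$$V_2\le\max_{\lambda\in S(LD)}\Omega^1[\lambda](\nu)\le\liminf\gamma_k\le\limsup\gamma_k\le V_2 .$$
Thus $\nu$ attains the infimum in (3), which is finite, and $\gamma_k\to V_2$ along the subsequence. This proves (b).

Finally, $V(\theta)$ is finite for small $\theta$, by Theorem 3 and the boundedness of $\phi$. Controls as in (b) thus exist, for large $k$, for every sequence $\theta_k\downarrow0$. Every such sequence therefore has a subsequence along which $2(V(\theta_k)-V_0-\theta_kV_1)/\theta_k^2\to V_2$. This proves (a). ∎

**Remark 6 (the radius $\eta$).** Theorem 4 remains true for every $\eta$ such that $\bar y$ is the only optimal trajectory of $(\mathcal P_0)$. Indeed, Step 2 uses the smallness of $\eta$ only to ensure that $\|h^k\|_\infty\le2\eta_0$ for large $k$. By the theorems of Prokhorov and Ascoli, every subsequence has a further one along which $\mu^k$ converges narrowly to some $\mu\in\mathcal M_R$ and the trajectories converge uniformly. Passing to the limit in the integral form of the state equation identifies their limit as $y[\mu,0]$. This trajectory is feasible, and its cost is at most $V_0$ by Theorem 3. It therefore equals $\bar y$, so that $h^k\to0$.

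For arbitrary $\eta$ the expansion can fail. Take $T=1$, $y=(s,q)$, the trivial constraint $\Phi\equiv1\in\mathbb R_+$, and
$$\dot s=u,\qquad\dot q=u^2,\qquad y_0=0,\qquad\phi(y,\theta)=q-2s^3+s^4-\theta s .$$
Since $q_1\ge s_1^2$, the cost for $\theta=0$ is at least $s_1^2(1-s_1)^2$, and $\bar u=0$ is globally optimal. Here $H=u^2$, $\Omega^0(\nu)=2\|\nu\|_2^2$ and $\mathrm{Val}(LP)=\mathrm{Val}(SLP)=0$, so (Q), (E), (S1) and (S2) hold. However, for $R=\eta=2$ the control $u\equiv1$ gives $V(\theta)\le-\theta$.

## References

[1] J.F. Bonnans, X. Dupuis & L. Pfeiffer. Second-order sufficient conditions for strong solutions to optimal control problems. *ESAIM: Control, Optimisation and Calculus of Variations* 20, 704–724, 2014.

[2] J.F. Bonnans & N.P. Osmolovskiĭ. Second-order analysis of optimal control problems with control and initial-final state constraints. *Journal of Convex Analysis* 17, 2010.

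[3] J.F. Bonnans, L. Pfeiffer & O.S. Serea. Sensitivity analysis for relaxed optimal control problems with final-state constraints. Poster, 2012.

[4] J.F. Bonnans, L. Pfeiffer & O.S. Serea. Sensitivity analysis for relaxed optimal control problems with final-state constraints. *Nonlinear Analysis* 89, 55–80, 2013. Also Inria Research Report 7977, 2012.

[5] J.F. Bonnans & A. Shapiro. *Perturbation analysis of optimization problems.* Springer, New York, 2000.

[6] E. Casas. Second order analysis for bang-bang control problems of PDEs. *SIAM Journal on Control and Optimization* 50, 2355–2372, 2012.

[7] M.R. Hestenes. An indirect sufficiency proof for the problem of Bolza in nonparametric form. *Transactions of the American Mathematical Society* 62, 509–535, 1947.

[8] E.B. Lee & L. Markus. *Foundations of optimal control theory.* Wiley, New York, 1967.

[9] E.J. McShane. Sufficient conditions for a weak relative minimum in the problem of Bolza. *Transactions of the American Mathematical Society* 52, 344–379, 1942.

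[10] M. Valadier. Young measures. In *Methods of nonconvex analysis*, Lecture Notes in Mathematics 1446, Springer, 1990.

[11] R. Vinter. *Optimal control.* Birkhäuser, Boston, 2000.
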